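# A Short Proof of Consistency for the Debiased Spatial Whittle Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Guillaumin, Sykulski, Olhede and Simons for the Debiased Spatial Whittle estimator. After a change of units, the quasi-likelihood values at two nearby parameters agree up to a deterministic factor close to one, whatever the data and the sampling pattern. Consistency then follows from finitely many uses of Chebyshev's inequality, with no uniform law of large numbers. One argument covers Gaussian, non-Gaussian and multivariate fields, in any dimension and with missing data. It also removes a restriction on the amount of missing data in the non-Gaussian case. As a complement, we recover the convergence rate and asymptotic normality of the estimator.

## 1. Introduction

Fourier methods make it feasible to fit covariance models to very large spatial data sets, but boundaries, aliasing and missing observations bias the resulting estimates. The Debiased Spatial Whittle likelihood of Guillaumin et al. (2022) corrects for this by comparing the periodogram with its exact expectation. Their main result, Theorem 1 of that paper, states that the estimator is consistent whenever the sampling satisfies a condition called *significant correlation contribution*. In this paper we give a simpler proof of that theorem.

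The original proof builds on the time series arguments of Guillaumin et al. (2017) and Sykulski et al. (2019). It bounds the variance of weighted periodogram sums three times, for Gaussian, non-Gaussian and multivariate Gaussian fields. Seven lemmata and an auxiliary result then show that the expected likelihood has a well-separated minimum and that the likelihood approaches its expectation uniformly in probability. Later work on the method relies on this theory (Goodwin et al., 2025; Walbert et al., 2026), and we know of no other proof.

Our argument rests on two observations. First, in units where the spectral density is at least $e=\exp(1)$, the quasi-likelihood satisfies
$$\ell(\gamma')\ge(1-\varepsilon)\,\ell(\gamma)$$
for every data set, as soon as the two spectral densities are within $\varepsilon$ of each other. The value at one parameter can therefore rule out a whole neighbourhood, and neither uniform convergence nor uniform separation has to be proved. Second, the random part of $\ell(\gamma)$ is a quadratic form whose matrix lies between zero and an explicit diagonal matrix. This gives one variance bound for all types of field, without computing covariances between frequencies.

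The other ingredients are known. Excluding finitely many neighbourhoods is the method of Wald (1949); see Walker (1964) for an early consistency proof in spectral estimation. Our identifiability step uses the function $x-1-\log x$ and Parseval's identity, as do Guillaumin et al. (2022). The bound on a covariance matrix by its spectral density is classical (Grenander and Szegő, 1958). Matrix norms have been used to control quadratic forms in dependent data by, among others, Giraitis and Koul (2013), Yaskov (2015) and Bachoc et al. (2020). We prove the versions that we need.

Section 2 fixes notation and Section 3 recalls the estimator. Section 4 treats the sampling condition. The consistency proof is given in full in Sections 5.1–5.4, and Section 5.5 adds the rate and the limit distribution. Section 6 contains closing remarks.

## 2. Notation and assumptions

Let $X_s\in\mathbb R^p$, $s\in\mathbb Z^d$, be a zero-mean homogeneous random field. Its covariance function belongs to a family
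$$c_X(u;\gamma)=\mathrm E_\gamma\{X_{s+u}X_s^T\}=(2\pi)^{-d}\int_{\mathcal T^d}f(\omega;\gamma)e^{i\omega\cdot u}\,d\omega,\qquad\gamma\in\Theta,$$
where $\mathcal T=[0,2\pi)$ and $\Theta$ is a subset of a Euclidean space. The Hermitian matrix $f$ is $(2\pi)^d$ times the aliased spectral density. The true parameter is $\theta$, and expectations without a subscript refer to the true law.

The data lie in the grid $\prod_{j=1}^d\{0,\dots,n_j-1\}$. Component $q$ has a deterministic modulation $g^{(q)}_s\in[0,1]$, not identically zero, which may include a taper. It vanishes at missing sites and off the grid. We set
$$N_q=\sum_s\big(g_s^{(q)}\big)^2,\qquad N=\min_qN_q,\qquad h_s^{(q)}=g_s^{(q)}/\sqrt{N_q}.$$
The grid and the modulations depend on an index $k$, which we usually omit. Limits are taken as $k\to\infty$.

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for that of a square-summable array.

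## 3. Methodology

Let $J(\omega)\in\mathbb C^p$ have components $\sum_sh_s^{(q)}X_s^{(q)}e^{-i\omega\cdot s}$. The periodogram is $I(\omega)=J(\omega)J(\omega)^*$. Expanding the product shows that its expectation $\bar I_\gamma(\omega)$ under the parameter $\gamma$ has entries
$$\bar I^{(qr)}_\gamma(\omega)=\sum_uc_g^{(qr)}(u)\,c_X^{(qr)}(u;\gamma)\,e^{-i\omega\cdot u},\qquad c_g^{(qr)}(u)=\sum_sh^{(q)}_{s+u}h^{(r)}_s.\tag{1}$$
The kernel $c_g^{(qr)}$ vanishes outside the box $\{u:|u_j|<n_j\text{ for all }j\}$. It takes values in $[0,1]$ by the Cauchy–Schwarz inequality.

We write $\langle\cdot\rangle$ for the average over the frequencies $\Omega=\prod_j\{2\pi l/m_j:0\le l<m_j\}$. As in Guillaumin et al. (2022), there are two choices:

- the *doubled* set, $m_j=2n_j$, for any sequence of grids;
- the *natural* set, $m_j=n_j$, when $n_{\min}=\min_jn_j\to\infty$.

The estimate $\widehat\theta$ is a measurable minimiser over $\Theta$ of
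$$\ell(\gamma)=\big\langle\log\det\bar I_\gamma+J^*\bar I_\gamma^{-1}J\big\rangle.\tag{2}$$
This differs from the original criterion by an additive constant and a positive factor, so the minimisers are the same.

## 4. Properties of sampling patterns

We recall the sampling condition in its multivariate form. The scalar form is the case $p=1$.

**Definition 1 (Significant correlation contribution, SCC).** The sampling satisfies SCC if
$$\sum_{q,r}(N_qN_r)^{-1/2}\sum_uc_g^{(qr)}(u)\,c_X^{(qr)}(u;\theta)^2\to0\tag{3}$$
and $\liminf_kS_k(\gamma,\gamma')>0$ for all $\gamma\ne\gamma'$ in $\Theta$, where
$$S_k(\gamma,\gamma')=\sum_{q,r}\sum_uc_g^{(qr)}(u)^2\big\{c_X^{(qr)}(u;\gamma)-c_X^{(qr)}(u;\gamma')\big\}^2.$$

The following lemma links sums over lags to averages over frequencies.

**Lemma 1 (Parseval's identity on $\Omega$).** *Fix $q,r$ and write $c_g=c_g^{(qr)}$. For a fixed real square-summable sequence $a$, let $\Phi a(\omega)=\sum_uc_g(u)a(u)e^{-i\omega\cdot u}$. Then*
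$$\langle|\Phi a|^2\rangle\le2^d\|a\|_2^2\qquad\text{and}\qquad\langle|\Phi a|^2\rangle=\sum_uc_g(u)^2a(u)^2+o(1).$$

*Proof.* For $u,v$ in the box, write $u\sim v$ if $u_j\equiv v_j \pmod{m_j}$ for all $j$. By orthogonality,
$$\langle|\Phi a|^2\rangle=\sum_{u\sim v}c_g(u)c_g(v)a(u)a(v).$$
For the doubled set only $u=v$ occurs, and both claims follow.

For the natural set each class has at most $2^d$ members, so $\sum_{u\sim v}|a(u)b(v)|\le2^d\|a\|_2\|b\|_2$ for any $b$, by Cauchy–Schwarz. This gives the first claim. If $u\sim v$ and $u\ne v$, one of the two has length at least $n_{\min}/2$. Such pairs therefore contribute at most $2^{d+1}\|a\|_2\,\|a1_{\{|u|\ge n_{\min}/2\}}\|_2$ in absolute value, which tends to zero. ∎

## 5. Theory

**Assumption 1 (Conditions for consistency).**

- (1a) $\Theta$ is compact.
- (1b) The eigenvalues of $f(\omega;\gamma)$ lie in a fixed interval $[f_{\min},M]\subset(0,\infty)$, and $f(\omega;\gamma)$ is continuous in $\gamma$, uniformly in $\omega$.
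- (1c) The sampling satisfies SCC.
- (1d) Fourth moments are finite and $\kappa=\sup_\alpha\sum_{\beta,\alpha',\beta'}|\mathrm{cum}(X_\alpha,X_\beta,X_{\alpha'},X_{\beta'})|<\infty$, where each index specifies a site and a component.

**Theorem 1 (Consistency).** *If Assumption 1 holds, then $N\to\infty$ and, for every $\eta>0$,*
$$\mathrm P\big(|\widehat\theta-\theta|\ge\eta\big)=\mathcal O(1/N).$$
*In particular, $\widehat\theta\to\theta$ in probability.*

This contains Theorem 1 of Guillaumin et al. (2022). The hypotheses differ from theirs in three ways.

- They assume a bounded derivative of $f$ in $\gamma$ and use it as a Lipschitz bound, which implies the continuity in (1b). The Supplementary Material shows that continuity at each fixed frequency already gives consistency, so the shape of $\Theta$ plays no role.
- For non-Gaussian fields they strengthen SCC by requiring $n_1\cdots n_d/N^2\to0$. We do not need this. It fails, for example, when one observes a single row and a single column of a growing square.
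- The field may be both multivariate and non-Gaussian.

The claim $N\to\infty$ is immediate: all terms in (3) are non-negative, and the term with $q=r$ and $u=0$ is at least $f_{\min}^2/N_q$. We now prove the probability bound.

### 5.1. Units and matrix notation

Multiplying the data by $b>0$ and the model spectra by $b^2$ adds the constant $2p\log b$ to (2), and leaves $\widehat\theta$ unchanged. **We may therefore assume that $f_{\min}=e$.**

Stack the values of the field on the grid into a vector $\mathbf X$, with covariance matrix $C_\gamma$. Then $J(\omega)=B_\omega\mathbf X$, where row $q$ of $B_\omega$ has the entries $h_s^{(q)}e^{-i\omega\cdot s}$ in the columns $(s,q)$ and zeros elsewhere. These rows are orthonormal. Also $\langle e^{i\omega\cdot(s-t)}\rangle=0$ for distinct grid sites $s,t$. Hence
$$B_\omega B_\omega^*=\mathrm{Id},\qquad\langle B_\omega^*B_\omega\rangle=\mathrm{diag}\big\{(h_s^{(q)})^2\big\}.\tag{4}$$

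### 5.2. Variance of the quasi-likelihood

**Proposition 1 (Weighted periodogram averages).** *Let $0\preceq W(\omega)\preceq\mathrm{Id}$ be deterministic, and put $K=2M^2+\kappa$. Then $\langle J^*WJ\rangle=\mathbf X^TA\mathbf X$ for a real symmetric matrix $A$, and*
$$\|A\|\le1/N,\qquad\|A\|_F^2\le p/N,\qquad\mathrm{var}\langle J^*WJ\rangle\le Kp/N.$$

*Proof.* Take for $A$ the entrywise real part of $\langle B_\omega^*WB_\omega\rangle$. By (4),
$$0\preceq A\preceq\mathrm{diag}\big\{(h_s^{(q)})^2\big\}.$$
The diagonal matrix has norm at most $1/N$ and trace $p$. Thus $\|A\|\le1/N$ and $\|A\|_F^2\le\|A\|\,\mathrm{tr}A\le p/N$.

For a vector $z=(z_s)$ with transform $\hat z(\omega)=\sum_sz_se^{-i\omega\cdot s}$, we have
$$z^*C_\gamma z=(2\pi)^{-d}\int_{\mathcal T^d}\hat z(\omega)^*f(\omega;\gamma)\hat z(\omega)\,d\omega,\tag{5}$$
so $\|C_\theta\|\le M$. For any real symmetric $A$, the definition of the fourth cumulant now gives
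$$\mathrm{var}(\mathbf X^TA\mathbf X)=2\big\|C_\theta^{1/2}AC_\theta^{1/2}\big\|_F^2+\sum A_{\alpha\beta}A_{\alpha'\beta'}\,\mathrm{cum}(X_\alpha,X_\beta,X_{\alpha'},X_{\beta'})\le K\|A\|_F^2,\tag{6}$$
where we used $|A_{\alpha\beta}A_{\alpha'\beta'}|\le(A_{\alpha\beta}^2+A_{\alpha'\beta'}^2)/2$ and (1d). ∎

### 5.3. Two lemmata for Theorem 1

By (4), (5) and the identity $\bar I_\gamma(\omega)=B_\omega C_\gamma B_\omega^*$, the linear map $f\mapsto\bar I(\omega)$ preserves the order $\preceq$ and sends $\mathrm{Id}$ to $\mathrm{Id}$. In particular,
$$e\,\mathrm{Id}\preceq\bar I_\gamma(\omega)\preceq M\,\mathrm{Id}.\tag{7}$$
Our first lemma takes the place of uniform convergence.

**Lemma 2 (Comparison of nearby parameters).** *If $\|f(\omega;\gamma')-f(\omega;\gamma)\|\le\varepsilon$ for all $\omega$, then $\ell(\gamma')\ge(1-\varepsilon)\ell(\gamma)$ for every $k$ and every data set.*

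*Proof.* Both spectral densities are at least $\mathrm{Id}$, so each is at most $1+\varepsilon$ times the other. The same then holds for $\bar I_\gamma$ and $\bar I_{\gamma'}$. Hence
$$\bar I_{\gamma'}^{-1}\succeq(1-\varepsilon)\bar I_\gamma^{-1},\qquad\log\det\bar I_{\gamma'}\ge\log\det\bar I_\gamma-p\varepsilon\ge(1-\varepsilon)\log\det\bar I_\gamma,$$
since $\log\det\bar I_\gamma\ge p$ by (7). Substitute these bounds into (2). ∎

Because of Lemma 2, identifiability is needed only at a fixed parameter.

**Lemma 3 (Gap in expectation).** *If $\gamma\ne\theta$, then $\liminf_k\mathrm E\{\ell(\gamma)-\ell(\theta)\}>0$.*

*Proof.* The matrix $R=\bar I_\gamma^{-1/2}\bar I_\theta\bar I_\gamma^{-1/2}$ has its eigenvalues in $(0,M]$. On that interval $x-1-\log x\ge(x-1)^2/(2M^2)$, by Taylor's theorem at $x=1$. Also $\|\bar I_\theta-\bar I_\gamma\|_F\le M\|R-\mathrm{Id}\|_F$ by (7). Therefore
$$\mathrm E\{\ell(\gamma)-\ell(\theta)\}=\langle\mathrm{tr}R-p-\log\det R\rangle\ge\frac{\langle\|R-\mathrm{Id}\|_F^2\rangle}{2M^2}\ge\frac{\langle\|\bar I_\theta-\bar I_\gamma\|_F^2\rangle}{2M^4}.$$
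The covariances are square-summable because $f$ is bounded. By (1) and Lemma 1, applied to each entry, the last numerator is $S_k(\theta,\gamma)+o(1)$. The result follows from SCC. ∎

### 5.4. Proof of Theorem 1

Fix $\gamma\ne\theta$. By (7), $\mathrm E\,\ell(\gamma)$ is bounded in $k$. Lemma 3 thus provides $\varepsilon\in(0,1)$ such that
$$D=(1-\varepsilon)\ell(\gamma)-\ell(\theta)$$
has mean at least $\varepsilon$ for all large $k$. Proposition 1, with $W=\bar I_\gamma^{-1}$ and $W=\bar I_\theta^{-1}$, gives $\mathrm{var}D\le4Kp/N$.

By (1b), $\gamma$ has an open neighbourhood $U_\gamma$ in $\Theta$, independent of $k$, on which Lemma 2 applies with this $\varepsilon$. If $\widehat\theta\in U_\gamma$, then $(1-\varepsilon)\ell(\gamma)\le\ell(\widehat\theta)\le\ell(\theta)$. For large $k$, Chebyshev's inequality yields
$$\mathrm P(\widehat\theta\in U_\gamma)\le\mathrm P(D\le0)\le\frac{4Kp}{\varepsilon^2N}.$$
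Finitely many of the sets $U_\gamma$ cover the compact set $\{\gamma\in\Theta:|\gamma-\theta|\ge\eta\}$. Adding their bounds proves the theorem. ∎

### 5.5. Rate of convergence and limit distribution

The proof of consistency is now complete. Proposition 1 also leads to the other two theorems of Guillaumin et al. (2022), which concern scalar fields, so we take $p=1$ here. The proofs are deferred to the Supplementary Material.

**Assumption 2 (Local regularity).**

- (2a) $\Theta$ contains a ball centred at $\theta$.
- (2b) On this ball, the first $\gamma$-derivative of $f$ and the first two $\gamma$-derivatives of $\bar I_\gamma$ exist and are bounded uniformly in $\omega$ and $k$.
- (2c) $\liminf_k\min_{|v|=1}\sum_uc_g(u)^2\{v\cdot\nabla c_X(u;\theta)\}^2>0$.

These conditions are part of their Assumptions 1 and 2. Gradients are taken in the parameter, and we define
$$H_k=\big\langle\nabla\log\bar I_\theta\,(\nabla\log\bar I_\theta)^T\big\rangle,\qquad V_k=N\,H_k^{-1}\,\mathrm{var}\{\nabla\ell(\theta)\}\,H_k^{-1}.$$

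**Theorem 2 (Rate).** *Under Assumptions 1 and 2, $H_k^{-1}$ and $V_k$ are defined and bounded for large $k$, and*
$$\widehat\theta-\theta=-H_k^{-1}\nabla\ell(\theta)+o_P(N^{-1/2})=\mathcal O_P(N^{-1/2}).$$

This implies the rates $r_k$ of their Theorem 2, which satisfy $r_k\ge c_X(0;\theta)N^{-1/2}$.

**Theorem 3 (Limit distribution).** *Suppose further that the field is Gaussian, or that its cumulants of every order exist, are translation invariant and are absolutely summable over the lags.*

*(a) Along any subsequence on which $V_k\to V$, the law of $N^{1/2}(\widehat\theta-\theta)$ converges to $\mathcal N(0,V)$.*

*(b) If the field is Gaussian and $g_s\in\{0,1\}$, every such $V$ is non-singular.*

*(c) If the field is Gaussian, $g_s=1$ on the whole grid, $n_{\min}\to\infty$ and $\Omega$ is the natural set, then*
$$V_k\to2^{d+1}\pi^d\left[\int_{\mathcal T^d}\nabla\log f(\omega;\theta)\,\nabla\log f(\omega;\theta)^T\,d\omega\right]^{-1}.$$

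Part (a) allows missing data, whereas the original normality results assume a full grid. For non-Gaussian fields a singular limit cannot be excluded. If the $X_s=\pm\sqrt\theta$ are independent and symmetric, and the model is $f\equiv\gamma$, then $\widehat\theta=\theta$ exactly.

## 6. Discussion

The proof separates two roles of the sampling pattern. The variance bound and the comparison of nearby parameters use it only through (4) and the bound $(h_s^{(q)})^2\le1/N$, so the positions of the missing sites are irrelevant to both. The geometry matters only for identifiability, through Lemma 1 and SCC. This is why non-Gaussian fields need no stronger sampling condition than Gaussian ones.

Like the original theorem, our result requires a spectral density bounded away from zero and infinity. The lower bound permits the change of units behind Lemma 2, and the upper bound controls the variance. Fields with spectral zeros or long memory would need a different argument.

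## References

Avram, F., Leonenko, N. and Sakhno, L. (2010) On a Szegő type limit theorem, the Hölder–Young–Brascamp–Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields. *ESAIM Probab. Stat.*, **14**, 210–255.

Bachoc, F., Betancourt, J., Furrer, R. and Klein, T. (2020) Asymptotic properties of the maximum likelihood and cross validation estimators for transformed Gaussian processes. *Electron. J. Statist.*, **14**, 1962–2008.

Brillinger, D. R. (2001) *Time Series: Data Analysis and Theory*. Philadelphia: SIAM.

Giraitis, L. and Koul, H. L. (2013) On asymptotic distributions of weighted sums of periodograms. *Bernoulli*, **19**, 2389–2413.

Goodwin, T., Guillaumin, A., Quiroz, M., Villani, M. and Kohn, R. (2025) Calibrated Bayesian inference for random fields on large irregular domains using the debiased spatial Whittle likelihood. arXiv:2505.23330.

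Grenander, U. and Szegő, G. (1958) *Toeplitz Forms and Their Applications*. Berkeley: University of California Press.

Guillaumin, A. P., Sykulski, A. M., Olhede, S. C., Early, J. J. and Lilly, J. M. (2017) Analysis of non-stationary modulated time series with applications to oceanographic surface flow measurements. *J. Time Ser. Anal.*, **38**, 668–710.

Guillaumin, A. P., Sykulski, A. M., Olhede, S. C. and Simons, F. J. (2022) The Debiased Spatial Whittle likelihood. *J. R. Statist. Soc. B*, **84**, 1526–1557. arXiv:1907.02447.

Pollard, D. (1985) New ways to prove central limit theorems. *Econometric Theory*, **1**, 295–313.

Sykulski, A. M., Olhede, S. C., Guillaumin, A. P., Lilly, J. M. and Early, J. J. (2019) The debiased Whittle likelihood. *Biometrika*, **106**, 251–266.

Walbert, O. L., Simons, F. J., Guillaumin, A. P. and Olhede, S. C. (2026) Irregularly and incompletely sampled random fields in the Earth sciences: analysis and synthesis of parameterized covariance models. arXiv:2604.02179.

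Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, **20**, 595–601.

Walker, A. M. (1964) Asymptotic properties of least-squares estimates of parameters of the spectrum of a stationary non-deterministic time-series. *J. Austral. Math. Soc.*, **4**, 363–384.

Yaskov, P. (2015) Variance inequalities for quadratic forms with applications. arXiv:1511.02723.

## Supplementary Material: proofs of the complementary results

Nothing below is used in the proof of Theorem 1.

### Consistency under continuity at each frequency

Suppose that the continuity in (1b) holds only for each fixed $\omega$. By bounded convergence and Parseval's identity, $\gamma\mapsto c_X(\cdot\,;\gamma)$ is continuous in $\|\cdot\|_2$. On matrices that are at least $\mathrm{Id}$, inversion is $1$-Lipschitz and $\log\det$ is $p$-Lipschitz in the spectral norm. Cauchy–Schwarz and Lemma 1 then give
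$$|\ell(\gamma')-\ell(\gamma)|\le2^{d/2}\,T\,\|c_X(\cdot\,;\gamma')-c_X(\cdot\,;\gamma)\|_2,\qquad T^2=\big\langle(p+|J|^2)^2\big\rangle.$$
We have $\mathrm E|J|^2\le pM$, and $\mathrm{var}|J|^2\le K\|B_\omega^*B_\omega\|_F^2=Kp$ by (6). Thus $\mathrm ET^2$ is bounded.

Fix $\tau>0$. Since $\ell\ge1$, on the event $\{T\le\tau\}$ the inequality of Lemma 2 holds throughout a neighbourhood of $\gamma$ that depends only on $\gamma$, $\varepsilon$ and $\tau$. The argument of Section 5.4 gives
$$\limsup_k\mathrm P(|\widehat\theta-\theta|\ge\eta)\le\sup_k\mathrm ET^2/\tau^2.$$
Letting $\tau\to\infty$ proves consistency. ∎

### Proof of Theorem 2

Since $\nabla f$ is bounded, differentiation under the integral shows that $\nabla c_X(\cdot\,;\theta)$ is square-summable. Apply Lemma 1 to $a=v\cdot\nabla c_X(\cdot\,;\theta)$, for which $\Phi a=v\cdot\nabla\bar I_\theta$. The error term is a quadratic form in $v$, so it tends to zero uniformly on $|v|=1$. By (2c) and (7), $H_k\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$ and all large $k$.

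For a real weight $w$, put $Z(w)=\langle w(I-\bar I_\theta)\rangle$. Proposition 1, applied to the positive and negative parts of $w$, gives the first of the bounds
$$\mathrm E\{Z(w)^2\}\le4K\|w\|_\infty^2/N,\qquad|Z(w)|\le\|w\|_\infty\langle I+\bar I_\theta\rangle.\tag{8}$$
The second is immediate, and its random factor has mean at most $2M$.

Let $w_t=1/\bar I_{\theta+t}$, with $\theta+t$ in the ball of (2a). Then $\nabla\ell(\theta)=Z(\nabla w_0)$. Hence $V_k$ is bounded, and $t^*=-H_k^{-1}\nabla\ell(\theta)$ is $\mathcal O_P(N^{-1/2})$. With $\phi(x)=x-1-\log x$, Taylor's theorem gives
$$\begin{aligned}\ell(\theta+t)-\ell(\theta)&=\langle\phi(\bar I_\theta w_t)\rangle+Z(w_t-w_0)\\&=\tfrac12t^TH_kt+t\cdot\nabla\ell(\theta)+\mathcal O(|t|^3)+(|t|^2+N^{-1})\,Z(\rho_t),\end{aligned}\tag{9}$$
where $\rho_t=(w_t-w_0-t\cdot\nabla w_0)/(|t|^2+N^{-1})$.

We claim that $\sup_t|Z(\rho_t)|=o_P(1)$. By (2b), uniformly in $\omega$ and $k$,
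$$|\rho_t|=\mathcal O(1),\qquad|\nabla_t\rho_t|=\mathcal O\big\{1/(|t|+N^{-1/2})\big\}.$$
Split the range of $t$ into the ball $|t|\le b$ with $b=N^{-1/2}$, and $\mathcal O(\log N)$ dyadic shells $b\le|t|\le2b$ with $b\ge N^{-1/2}$. For $\varepsilon<1/2$, each piece has an $\varepsilon b$-net whose size is bounded in terms of $\varepsilon$ and the dimension of $t$. Every $\rho_t$ is then within $\mathcal O(\varepsilon)$, in the supremum norm, of its value at a net point. Bounding the maximum over the net by the root of the sum of squares, we obtain from (8)
$$\mathrm E\sup_t|Z(\rho_t)|\le\mathcal O(\varepsilon)+\mathcal O_\varepsilon\big\{(N^{-1}\log N)^{1/2}\big\}.$$
This proves the claim.

As in Pollard (1985), we compare (9) at $t^*$ and at $\hat t=\widehat\theta-\theta$. Both tend to zero in probability, and $\ell(\theta+\hat t)\le\ell(\theta+t^*)$ whenever $\theta+t^*\in\Theta$. Completing the square gives
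$$\tfrac12\lambda|\hat t-t^*|^2\le o_P\big(|\hat t|^2+|t^*|^2+N^{-1}\big)=o_P\big(|\hat t-t^*|^2+N^{-1}\big).$$
Thus $\hat t-t^*=o_P(N^{-1/2})$. ∎

### A lemma for Theorem 3

**Lemma 4 (Cumulants of quadratic forms).** *Under the hypotheses of Theorem 3, for each $L\ge3$ there is a constant $K_L$ such that, for every grid and every real symmetric $A$,*
$$|\mathrm{cum}_L(\mathbf X^TA\mathbf X)|\le K_L\|A\|\,\|A\|_F^{L-1}.$$

*Proof.* For a Gaussian field the cumulant is $2^{L-1}(L-1)!\,\mathrm{tr}\{(C_\theta^{1/2}AC_\theta^{1/2})^L\}$, and the bound follows from $\|C_\theta\|\le M$.

Otherwise we use a diagram expansion and a Hölder inequality, in the spirit of Avram et al. (2010). Arrange the variables of the $L$ products $X_{s_j}X_{t_j}$ in an $L\times2$ table. Call a partition of the table *indecomposable* if no non-empty proper set of rows is a union of blocks. The joint cumulant of the products is the sum, over indecomposable partitions, of the product of the cumulants of the blocks (Brillinger, 2001, Theorem 2.3.2). Singleton blocks contribute zero.

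Fix an indecomposable partition without singletons. In each block, write the sites as one base point plus lags. The block cumulants depend only on the lags and are absolutely summable. It therefore suffices to bound, for fixed lags, the sum of $\prod_{j=1}^LA_{s_jt_j}$ over the base points by $\|A\|\|A\|_F^{L-1}$. Here $A$ is extended by zero off the grid.

As a function of the base points, each factor is a translate of $A$ or the diagonal of one, so its norm $\|\cdot\|_2$ is at most $\|A\|_F$. By indecomposability, each base point occurs in at least two factors. For any functions $F_j$ with this last property,
$$\sum\prod_j|F_j|\le\prod_j\|F_j\|_2.\tag{10}$$
Indeed, sum over one variable at a time. By Cauchy–Schwarz and $\|\cdot\|_\infty\le\|\cdot\|_2$, each factor containing that variable can be replaced by its Euclidean norm in that variable.

If every base point occurs in at least three factors, bound one factor by $\|A\|$ and apply (10) to the others.

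Otherwise some base point $x$ occurs in exactly two factors. By indecomposability and $L\ge3$, at least one of them shares another base point with a third factor. Summing over $x$ merges the two into a matrix product, the diagonal of such a product, or a matrix–vector product. In each case the norm $\|\cdot\|_2$ of the result is at most $\|A\|\|A\|_F$. A remaining base point loses an occurrence only if it was common to both merged factors, and it must then be the one shared with a third. Hence (10) applies to the resulting $L-1$ factors and gives the bound. ∎

### Proof of Theorem 3

Fix a unit vector $v$ and let $w=v^TH_k^{-1}\nabla w_0$, which is uniformly bounded. Then $Q=N^{1/2}v^TH_k^{-1}\nabla\ell(\theta)=N^{1/2}Z(w)$ has mean zero and variance $v^TV_kv$. By Proposition 1, applied to the positive and negative parts of $w$, we have $\langle wI\rangle=\mathbf X^TA\mathbf X$ with $\|A\|=\mathcal O(N^{-1})$ and $\|A\|_F=\mathcal O(N^{-1/2})$.

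(a) Lemma 4 gives $\mathrm{cum}_L(Q)=\mathcal O(N^{-1/2})$ for every $L\ge3$. The method of moments, the Cramér–Wold device and Theorem 2 prove the claim.

(b) Differentiate $\mathrm{tr}(AC_\gamma)=\langle w\bar I_\gamma\rangle$ at $\theta$ in the direction $v$. Since $\langle\nabla w_0(\nabla\bar I_\theta)^T\rangle=-H_k$,
$$\sum_{s,t}A_{st}\;v\cdot\nabla c_X(s-t;\theta)=-1.$$
The matrix $A$ vanishes outside the $N$ rows of observed sites, so Cauchy–Schwarz gives $1\le N\|A\|_F^2\|\nabla c_X(\cdot\,;\theta)\|_2^2$. The equality in (6) and $C_\theta\succeq\mathrm{Id}$ give $v^TV_kv\ge2N\|A\|_F^2$, which is therefore bounded away from zero.

(c) Extend functions on $\Omega$ to step functions on $\mathcal T^d$. For square-summable $a$, we have $\Phi a\to\sum_ua(u)e^{-i\omega\cdot u}$ in $L^2(\mathcal T^d)$. For finitely supported $a$ this holds because $c_g(u)\to1$, and the first bound of Lemma 1 extends it to all $a$. Thus $\bar I_\theta\to f(\cdot\,;\theta)$ and $\nabla\bar I_\theta\to\nabla f(\cdot\,;\theta)$ in $L^2$. By bounded convergence,
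$$\langle\bar I_\theta^2\rangle\to\|c_X(\cdot\,;\theta)\|_2^2,\qquad H_k\to H=(2\pi)^{-d}\int_{\mathcal T^d}\nabla\log f\,(\nabla\log f)^T\,d\omega.$$

The rows $B_\omega$, $\omega\in\Omega$, now form a unitary matrix $B$. The matrix $G=BC_\theta B^*$ has diagonal $\bar I_\theta$, and $\|G\|_F^2=\|C_\theta\|_F^2\le N\|c_X(\cdot\,;\theta)\|_2^2$. The squared moduli of its off-diagonal entries therefore sum to $o(N)$. Since $w$ is even, $N^{-1}B^*\mathrm{diag}(w)B$ is real and equals $A$. The equality in (6) gives
$$v^TV_kv=\frac2N\sum_{\omega,\omega'}w(\omega)w(\omega')|G_{\omega\omega'}|^2=2\langle w^2\bar I_\theta^2\rangle+o(1)=2v^TH_k^{-1}v+o(1).$$
Hence $V_k\to2H^{-1}$, which is the stated matrix. ∎
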